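# The Complexity of Local Optima in Opportunistic Scheduling with Non-Concave Utilities

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Global maximization of a non-concave utility of time average throughput is intractable, so network control algorithms aim instead for a first-order local optimum, or stationary point. This work asks whether that goal is tractable. We consider a downlink that serves one of $M$ users per slot, with channels that are i.i.d. over both users and slots and have a known finite distribution. For every fixed $\gamma>0$, we show that it is CLS-hard to come within distance $M^{-\gamma}$ of a stationary throughput vector when the data are given in binary. This holds for piecewise quadratic utilities that are each convex or concave, and for rates arbitrarily close to 1. In contrast, for ON/OFF channels and other polymatroid capacity regions, we give a polynomial time algorithm for sums of non-decreasing, differentiable, piecewise quadratic utilities. Its output is stationary, and is a strict local maximum after an arbitrarily small linear perturbation of the utilities. For sigmoidal utilities of elasticity at most $\kappa$, the same output is within a factor $\kappa$ of the global optimum.**

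*Index Terms*— **Opportunistic scheduling, sigmoidal utilities, convergence time, computational complexity, polymatroids**

## I. Introduction

Consider a wireless downlink with $M$ users that always have data to receive. On each slot $t\in\{0,1,2,\ldots\}$ the controller observes a vector $\omega(t)=(r_1(t),\ldots,r_M(t))$ of rates and serves at most one user. If it serves user $i$, that user receives $r_i(t)$ units of data. Let $\overline{\boldsymbol x}(t)$ be the expected time average throughput over the first $t$ slots, and let $\Lambda$ be the set of achievable throughput vectors. The problem is:

$$\text{Maximize: }\ \Phi(\boldsymbol x)\triangleq\sum_{i=1}^M\phi_i(x_i)\qquad\quad\text{Subject to: }\ \boldsymbol x\in\Lambda \tag{1}$$

The utilities $\phi_i$ are non-decreasing but need not be concave. The main example is a sigmoidal utility, which models traffic that gains little from low rates [2].

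Neely [1] treats a general class of stochastic problems that contains (1). That work sets the global optimum aside because of its combinatorial difficulty. It shows that a primal-dual algorithm reaches a first-order local optimum if its time averages converge, and leaves the convergence time open. This raises a prior question: *can any efficient algorithm get close to a local optimum, even when it knows the channel distribution?*

We show that the answer depends on the channel.

- With multi-rate channels the task is CLS-hard, even if all users have independent channels with the same distribution (Theorem 1). The class CLS = PPAD $\cap$ PLS captures the complexity of gradient descent on general smooth functions, and is believed not to be solvable in polynomial time [5]. Unless it is solvable in randomized polynomial time, no efficient policy approaches a local optimum in polynomially many slots on all instances (Corollary 1).
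- With ON/OFF channels, a stationary point can be computed in polynomial time for the same class of utilities. It can be chosen to have a global guarantee for sigmoidal utilities, and to be a strict local maximum for generic ones (Theorem 2).

For smooth concave utilities, the optimal utility error after $T$ slots is of order $\log(T)/T$ [4]. For non-convex objectives, Wei and Neely [3] produce, in $O(1/\epsilon^3)$ slots, a vector that violates the stationarity inequality by at most $\epsilon$ in expectation. A small violation does not imply a small distance to a stationary point, and Theorem 1 shows that these two goals differ in complexity.

Our reduction starts from the theorem of Fearnley, Goldberg, Hollender and Savani that finding a Karush-Kuhn-Tucker (KKT) point of a quadratic on a box is CLS-complete [6]. The closest hardness result that we know for an allocation problem is the CLS-completeness of competitive equilibrium with linear chores [7], which also reduces from quadratic programs. There the input is an arbitrary table of agents and items. Here the objective is separable and the region is generated by one scalar distribution, so all interactions between users must be encoded in that distribution. We do this with a Sidon set and with Zadeh's minimum cost flow network [8], in essentially the form used in [9]. The network approximates a square by repeated folding, an idea that also appears in [10].

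On the algorithmic side, Moré and Vavasis [11] and Vavasis [12] compute local minima of separable concave and separable indefinite quadratic objectives under one knapsack constraint. Concave utilities on polymatroids are maximized by greedy water-filling [13]. Cardinal and Dumeunier [14] analyze a greedy rule for power utilities on set systems. Our algorithm combines water-filling with greedy jumps. The use of a linear perturbation to remove degeneracy is classical [15].

Section II gives the model. Section III proves the hardness result. Section IV treats polymatroid regions.

## II. The Model

### A. Channels and Utilities

The vectors $\omega(t)$ are i.i.d. over slots and take finitely many values. As in [1], an *$\omega$-only policy* chooses the user as a fixed randomized function of $\omega(t)$. The region $\Lambda$ is the polytope of expected one-slot throughputs of such policies.

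Assume $\phi_i(0)=0$. Assume that each *marginal utility* $\psi_i\triangleq\phi_i'$ is continuous, non-negative and piecewise affine on $[0,\infty)$, and is given as a finite list of pieces. We call $\phi_i$ *sigmoidal* if $\psi_i$ is non-decreasing up to some point of $[0,\infty]$ and non-increasing after it. This includes convex and concave utilities.

All data are rational and written in binary. We write $\boldsymbol\psi(\boldsymbol x)=(\psi_1(x_1),\ldots,\psi_M(x_M))$, $z^+=\max[z,0]$, and $[z]_a^b=\min[\max[z,a],b]$.

### B. Local Optima

*Definition 1:* A vector $\boldsymbol x\in\Lambda$ is *stationary* if:

$$\boldsymbol\psi(\boldsymbol x)\cdot\boldsymbol y\le\boldsymbol\psi(\boldsymbol x)\cdot\boldsymbol x\quad\forall\boldsymbol y\in\Lambda \tag{2}$$

This is the notion of local optimum in [1, Theorem 4]. Every local maximum in the usual sense is stationary, so hardness for stationary points also applies to local maxima.

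The largest value of $\boldsymbol\psi(\boldsymbol x)\cdot\boldsymbol y$ over $\Lambda$ is $\mathbb E\{\max_i\psi_i(x_i)r_i(t)\}$. Hence, when rates and marginal utilities are positive, an $\omega$-only policy that achieves a stationary $\boldsymbol x$ serves a user that maximizes $\psi_i(x_i)r_i(t)$ with probability 1.

## III. Hardness for I.I.D. Channels

*Theorem 1:* Fix rational constants $\gamma>0$ and $\delta>0$. Given an instance of (1), it is CLS-hard to find a vector $\hat{\boldsymbol x}$ such that $\|\hat{\boldsymbol x}-\boldsymbol x\|_\infty\le M^{-\gamma}$ for some stationary $\boldsymbol x$. This holds even when both of the following are true:

(a) The rates $r_i(t)$ are i.i.d. over users and slots, with an explicitly listed finite distribution supported in $[1,1+\delta]$.

(b) Each $\psi_i$ is monotone, has at most five pieces, and takes values in $[1/2,2]$.

We first build a flow network whose equilibria solve a given quadratic program. We then realize the network by a channel distribution.

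### A. The Quadratic Program

A *KKT point* of a quadratic $q$ is a vector $\boldsymbol u\in[0,1]^n$ such that $\partial_iq(\boldsymbol u)\le0$ whenever $u_i<1$, and $\partial_iq(\boldsymbol u)\ge0$ whenever $u_i>0$. Finding one is CLS-complete [6]. We may assume:

$$q(\boldsymbol u)=\sum_ib_iu_i-\frac12\sum_{i,j}a_{ij}u_iu_j,\qquad a_{ij}=a_{ji}>0,\qquad\sum_{i,j}a_{ij}\le\frac1{10} \tag{3}$$

Indeed, given any quadratic in $u_1,\ldots,u_{n-1}$, subtract $K(u_1+\cdots+u_{n-1}+nu_n-n)^2$. The bracket vanishes for some $u_n\in[0,1]$, so the KKT condition for $u_n$ forces it to vanish. The remaining conditions are then those of the original quadratic. A large $K$ makes all $a_{ij}$ positive, and scaling gives (3).

For disjoint sets $I_0,I_1\subseteq\{1,\ldots,n\}$, consider the linear program that minimizes $\epsilon\ge0$ over $\boldsymbol u\in[0,1]^n$ subject to:

$$\begin{aligned}u_i&\le\epsilon\quad\forall i\in I_0,&\qquad \partial_iq(\boldsymbol u)&\le\epsilon\quad\ \ \forall i\notin I_1\\ u_i&\ge1-\epsilon\quad\forall i\in I_1,&\qquad\partial_iq(\boldsymbol u)&\ge-\epsilon\quad\forall i\notin I_0\end{aligned} \tag{4}$$

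A solution with $\epsilon=0$ is a KKT point. The optimal value has polynomial encoding length, uniformly over $I_0,I_1$. We can therefore compute in polynomial time a number $\tau\in(0,1/10]$ such that *any optimal value of (4) that is at most $\tau$ equals zero*.

### B. Exchange Networks

An *exchange network* is a directed graph without loops. Each arc $e$ has a capacity $\pi_e\in(0,1]$ and a cost $c_e\in[0,1]$. Each node $v$ has a continuous, monotone, piecewise affine *response* $U_v:\mathbb R\to[-4,4]$.

A *flow* is any vector $\boldsymbol f$ with $0\le f_e\le\pi_e$. Conservation is not required. Let $y_v(\boldsymbol f)$ be the inflow minus the outflow at node $v$.

*Definition 2:* A *$\xi$-equilibrium* consists of a flow $\boldsymbol f$, numbers $\tilde y_v$ with $|\tilde y_v-y_v(\boldsymbol f)|\le\xi$, and potentials $u_v=U_v(\tilde y_v)$, such that each arc $e=(v,w)$ satisfies:

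$$f_e=\pi_e\ \text{ if }\ u_w-u_v>c_e+\xi,\qquad\quad f_e=0\ \text{ if }\ u_w-u_v<c_e-\xi \tag{5}$$

Nodes will become users. An arc will become an event on which two users compete for the slot.

### C. Linear Coupling from Threshold Arcs

A single arc only compares a potential difference with a threshold. To represent (3), we need a flow that is proportional to this difference with exponentially small error.

Fix $k\ge1$ and let $\beta_\ell=2^{\ell-k}$. The graph $Z_0$ is one arc $(s_0,s_0')$ of capacity $\beta_0$ and cost $\beta_0/2$. For $1\le\ell\le k$, obtain $Z_\ell$ from $Z_{\ell-1}$ by adding terminals $s_\ell,s_\ell'$ and four arcs of capacity $\beta_{\ell-1}$:

- The arcs $(s_\ell,s_{\ell-1})$ and $(s'_{\ell-1},s'_\ell)$, of cost 0.
- The *cross arcs* $(s_\ell,s'_{\ell-1})$ and $(s_{\ell-1},s'_\ell)$, of cost $\beta_{\ell-1}$.

The graph $Z_k$ is acyclic. It has $2k$ non-terminal nodes, called *inner* nodes, and its capacities sum to at most 4. A flow is *conserving* if $y_v=0$ at all non-terminal nodes.

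*Lemma 1:* The conserving flows from $s_\ell$ to $s_\ell'$ in $Z_\ell$ take exactly the values $F\in[0,\beta_\ell]$. Their minimum cost $C_\ell(F)$ satisfies:

$$0\le C_\ell(F)-F^2/2\le4^{-k}/8$$

*Proof:* For $\ell=0$ the difference is $F(\beta_0-F)/2$. For $\ell\ge1$, put $\beta=\beta_{\ell-1}$, and let $F'$ be the value of the flow inside $Z_{\ell-1}$. Each cross arc can carry any amount in $[0,\beta-F']$, and together they carry $F-F'$. Hence $F$ ranges over $[0,2\beta]$, and:

$$C_\ell(F)=\min_{0\le F'\le\min[F,\,2\beta-F]}\big[C_{\ell-1}(F')+\beta(F-F')\big]$$

Now use the identity:

$$\tfrac12F'^2+\beta(F-F')=\tfrac12F^2+\tfrac12(F-F')(2\beta-F-F')$$

The last term is non-negative over the range of $F'$, and it vanishes at the right endpoint. Both bounds follow by induction. □

Users with continuous marginal utilities cannot enforce exact conservation, so we need a robust version.

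*Lemma 2:* Suppose an exchange network contains a copy of $Z_k$ with terminals $s,s'$ and with all capacities multiplied by $a\in(0,1]$. Suppose its inner nodes meet no other arcs and have response $U_v(y)=-4[y/\xi]_{-1}^1$, where $0<\xi\le a4^{-k}/(100k)$. Consider a $\xi$-equilibrium with $u_s,u_{s'}\in[0,1]$. Then, within the copy, the flow leaving $s$ and the flow entering $s'$ are both within $2a2^{-k}$ of $a(u_{s'}-u_s)^+$.

*Proof:* Let $d=u_{s'}-u_s$, and let $\boldsymbol f$ be the flow on the copy divided by $a$. Net inflows in this proof are computed within $Z_k$. For any flow $\boldsymbol f'$ on $Z_k$ define:

$$J(\boldsymbol f')\triangleq\sum_{e=(v,w)}(c_e-u_w+u_v)f'_e=\sum_ec_ef'_e-\sum_v(u_v-u_s)y_v(\boldsymbol f')$$

By (5), $J(\boldsymbol f)\le J(\boldsymbol f')+4\xi$. Take $\boldsymbol f'$ to be a cheapest conserving flow of value $d^+$. Lemma 1 gives:

$$J(\boldsymbol f)\le-(d^+)^2/2+4^{-k}/8+4\xi \tag{6}$$

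Write $y_v=y_v(\boldsymbol f)$, and let $Y$ be the sum of $|y_v|$ over inner nodes. If an inner node has $a|y_v|\ge2\xi$, then $u_v=-4\,\mathrm{sign}(y_v)$. Otherwise we use $|u_v-u_s|\le5$. In both cases:

$$-(u_v-u_s)y_v\ge3|y_v|-16\xi/a$$

Decompose $\boldsymbol f$ into paths from nodes with $y_v<0$ to nodes with $y_v>0$. Delete the paths that begin or end at inner nodes, which carry at most $Y$ in total. What remains is a conserving flow of some value $F$, and it costs no more than $\boldsymbol f$. Both $-y_s$ and $y_{s'}$ lie in $[F,F+Y]$. By Lemma 1 and $|d|\le1$:

$$J(\boldsymbol f)\ge F^2/2-d^+F-Y+3Y-32k\xi/a$$

Comparing with (6) yields:

$$\tfrac12(F-d^+)^2+2Y\le4^{-k}/8+36k\xi/a\le4^{-k}/2$$

Thus $|F-d^+|\le2^{-k}$ and $Y\le2^{-k}$, which proves the result. □

### D. Encoding the Quadratic Program

Choose the least $k$ with $2^{-k}\le\tau/8$. Let $\xi$ be the smaller of $\tau^2/10$ and $\min_{i,j}a_{ij}4^{-k}/(100k)$. For $u\in[0,1]$ define:

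$$H(u)\triangleq\Big[\frac u\tau\Big]_0^1+\Big[\frac{u-1+\tau}\tau\Big]_0^1,\qquad g_i(u)\triangleq u\sum_ja_{ij}-b_i+H(u)$$

Build an exchange network with the following parts:

- (Variables) For each $i\in\{1,\ldots,n\}$ there is a node $i$. Its response is the inverse of the increasing function $g_i$, extended by 0 on the left and by 1 on the right.
- (Couplings) For each ordered pair $i\ne j$ there is a copy of $Z_k$ as in Lemma 2, with $s=i$, $s'=j$ and $a=a_{ij}$.
- (Probes) For each $i$ and each $c\in\{0,1-\tau\}$ there is a node $p$ with response $U_p(y)=\tau[-y]_0^1$. Its only arc is $(p,i)$, of capacity 1 and cost $c$.

The network has polynomial size, and every response has at most five pieces. The probes make it possible to read the active constraints from a coarse measurement.

*Lemma 3:* Suppose we are given numbers $\hat y_1,\ldots,\hat y_n$ such that $|\hat y_i-\tilde y_i|\le1/5$ for all $i$, for some $\xi$-equilibrium of this network. Then a KKT point of $q$ can be computed in polynomial time.

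*Proof:* Let $f$ be the flow on a probe arc $(p,i)$ of cost $c$. Then $|u_p-\tau f|\le\xi$. By (5), $f<1$ implies $(u_i-c)/\tau\le f+2\xi/\tau$, and $f>0$ implies $(u_i-c)/\tau\ge f-2\xi/\tau$. So $f$ is within $2\xi/\tau$ of $[(u_i-c)/\tau]_0^1$. Adding the two probes and applying Lemma 2 to the couplings at $i$ gives:

$$\Big|\tilde y_i-\sum_ja_{ij}(u_i-u_j)-H(u_i)\Big|\le4\cdot2^{-k}+\frac{4\xi}\tau+\xi\le\tau \tag{7}$$

Equivalently, $|\tilde y_i-g_i(u_i)-\partial_iq(\boldsymbol u)|\le\tau$. The response of node $i$ ensures that $\tilde y_i\le g_i(u_i)$ if $u_i<1$, and $\tilde y_i\ge g_i(u_i)$ if $u_i>0$. Hence:

$$u_i<1\ \Rightarrow\ \partial_iq(\boldsymbol u)\le\tau,\qquad\quad u_i>0\ \Rightarrow\ \partial_iq(\boldsymbol u)\ge-\tau \tag{8}$$

By (3) and (7), $|\hat y_i-H(u_i)|\le2/5$. Define $I_0=\{i:\hat y_i<1/2\}$ and $I_1=\{i:\hat y_i>3/2\}$.

For $i\in I_0$ we have $H(u_i)<1$, so $u_i<\tau$. For $i\in I_1$ we have $H(u_i)>1$, so $u_i>1-\tau$. For all other $i$ we have $0<H(u_i)<2$, so $0<u_i<1$. Together with (8), this shows that (4) is feasible with $\epsilon=\tau$. Its optimal value is therefore zero, and solving it gives a KKT point. □

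### E. Realizing a Network by I.I.D. Channels

*Lemma 4:* Consider an exchange network with $M$ nodes and $L\ge1$ arcs, and rational numbers $\xi\in(0,1)$ and $\delta>0$. Let $\mu=1/(32L^2M^2)$. In polynomial time we can construct an $M$-user downlink satisfying Theorem 1(a), and a vector $\boldsymbol x^0$, with these properties:

(a) Each $\psi_v$ is monotone, takes values in $[1,2]$, and has no more pieces than $U_v$. All rates are at most $4/3$.

(b) For every stationary $\boldsymbol x$ there is a $\xi$-equilibrium with $\tilde y_v=(x_v-x_v^0)/\mu$ for all $v$.

*Proof:* Number the nodes $1,\ldots,M$ and the arcs $1,\ldots,L$. Let $h_v=v+2Mv^2$ and $G=3M^3$, so that $0<h_v\le G$. These integers form a Sidon set:

$$h_v+h_w=h_{v'}+h_{w'}\ \Rightarrow\ \{v,w\}=\{v',w'\} \tag{9}$$

To see this, reduce modulo $2M$ to get $v+w=v'+w'$. It follows that $v^2+w^2=v'^2+w'^2$, and these two sums determine the pair.

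Let $\eta=\min[\delta,\xi/(3L)]$. Choose rationals $\theta>1$ and $\sigma\in(0,\xi/4]$ of polynomial length such that:

$$\theta^{3GL+1}\le1+\eta,\qquad(1+\sigma)(1+4\sigma)<\theta(1-4\sigma) \tag{10}$$

*Rates.* The possible rates are $1=\theta^0$ and, for each arc $e=(v,w)$, the two values:

$$r_e^-=(1+\sigma c_e)\,\theta^{3Ge-h_v},\qquad r_e^+=\theta^{3Ge-h_w}$$

These are distinct and lie in $[1,1+\eta]$. On a given slot, define the *rank* of user $i$ as $h_i$ plus the displayed exponent of $\theta$ in its rate.

The rate 1 gives a rank in $(0,G]$. The rates of arc $e$ give ranks in $(3Ge-G,3Ge+G)$. Two users with the same rate have different ranks. Thus two users can have equal ranks only if they hold the two rates of a single arc $e=(v,w)$. By (9), this happens only if $v$ holds $r_e^-$ and $w$ holds $r_e^+$, and the common rank is then $3Ge$.

Let $\mathcal C_e$ be the event that this happens and all other users have smaller rank. The events $\mathcal C_e$ are disjoint. Outside their union, one user has strictly the largest rank.

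*Probabilities.* Give each of $r_e^-$ and $r_e^+$ a probability $p_e\le\overline p\triangleq1/(4LM)$, and put the remaining probability on the rate 1. By independence:

$$\Pr[\mathcal C_e]=p_e^2\prod_{i\ne v,w}\Big(1-n_{ie}p_e-2\sum_{e'>e}p_{e'}\Big)$$

where $n_{ie}\in\{0,1,2\}$ counts the rates of arc $e$ that give user $i$ a rank above $3Ge$. Each factor in the product is at least $1-1/(2M)$. So the expression is 0 at $p_e=0$ and at least $\overline p^2/2=\mu$ at $p_e=\overline p$. It does not involve $p_{e'}$ for $e'<e$, and its derivative in $p_e$ is bounded by a constant. Bisection, in the order $e=L,\ldots,1$, therefore gives positive rationals $p_e$ of polynomial length with:

$$|\Pr[\mathcal C_e]-\mu\pi_e|\le\mu\eta \tag{11}$$

*Utilities.* Let $\boldsymbol x^0$ be the throughput of the policy that serves the user of largest rank, and on $\mathcal C_e$ serves the tail of $e$. By independence, each $x_v^0$ is a sum of $2L+1$ explicit products. Define:

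$$\psi_v(z)=\theta^{h_v}\Big(1+\sigma U_v\big((z-x_v^0)/\mu\big)\Big)$$

Part (a) follows from (10). All exponents are polynomially bounded, so the instance has polynomial size.

*Stationary points.* Let $\boldsymbol x$ be stationary, and fix an $\omega$-only policy that achieves it. Set $\tilde y_v=(x_v-x_v^0)/\mu$ and $u_v=U_v(\tilde y_v)$. The weighted rate $\psi_v(x_v)r_v(t)$ equals $\theta^{\text{rank}}$ times a factor in $[1-4\sigma,(1+\sigma)(1+4\sigma)]$. By (10), a larger rank gives a strictly larger weighted rate. So the policy always serves a user of largest rank.

For $e=(v,w)$, let $z_e$ be the conditional probability that $w$ is served given $\mathcal C_e$, and set $f_e=z_e\pi_e$. On $\mathcal C_e$, the weighted rate of $w$ minus that of $v$ is:

$$\theta^{3Ge}\sigma\,(u_w-u_v-c_e-\sigma c_eu_v)$$

Since $|\sigma c_eu_v|\le\xi$, condition (5) holds.

Relative to $\boldsymbol x^0$, arc $e$ adds $r_e^+z_e\Pr[\mathcal C_e]$ to the throughput of $w$ and removes $r_e^-z_e\Pr[\mathcal C_e]$ from that of $v$. By (11), each amount is within $3\mu\eta$ of $\mu f_e$. Hence $|\tilde y_v-y_v(\boldsymbol f)|\le3L\eta\le\xi$, which proves part (b). □

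*Proof:* (Theorem 1) Apply Lemma 4 to the network of Section III-D. Add users with the same channel distribution and with utility $z/2$ until the total number $M'$ satisfies $(M')^{-\gamma}\le\mu/5$. Polynomially many suffice.

An added user has weighted rate at most $2/3$, while every original user has weighted rate at least 1. So at a stationary point the added users are never served, and the other coordinates form a stationary point of the original instance. Given $\hat{\boldsymbol x}$ as in the theorem, the numbers $\hat y_i=(\hat x_i-x_i^0)/\mu$ satisfy the hypothesis of Lemma 3. This yields a KKT point of $q$. □

### F. Consequence for Convergence Time

*Corollary 1:* Fix $\gamma,\delta>0$. Consider a possibly randomized policy that knows the instance, and whose first $T$ decisions take time polynomial in $T$ and the input length. Suppose that on every instance of Theorem 1, $\overline{\boldsymbol x}(T)$ is within $M^{-\gamma}/2$ of a stationary point, where $T$ is a fixed polynomial in the input length. Then every problem in CLS has a randomized polynomial time algorithm.

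*Proof:* Simulate the policy independently a polynomial number of times. By Hoeffding's inequality, the mean of the observed time averages is within $M^{-\gamma}/2$ of $\overline{\boldsymbol x}(T)$ with probability at least $1/2$. Apply Theorem 1. □

For problem (1), the algorithm of [1] serves a user that maximizes its current rate times its marginal utility at the running average throughput. Corollary 1 applies to this rule and to every efficient replacement for it.

*Remark 1:* Theorem 1 concerns the location of stationary points, and does not say that their utility is hard to approximate. The instances use exponentially small differences in rates and marginal utilities, and the number of rate values grows with the input. This is consistent with the bounds in [3].

## IV. An Algorithm for Polymatroid Regions

Now suppose $r_i(t)\in\{0,1\}$. Let $E=\{1,\ldots,M\}$ and $x(S)=\sum_{i\in S}x_i$. Let $\rho(S)$ be the probability that some user in $S$ is ON. Then (see [16]):

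$$\Lambda=\{\boldsymbol x\ge\boldsymbol 0:\ x(S)\le\rho(S)\ \ \forall S\subseteq E\} \tag{12}$$

The function $\rho$ is easy to evaluate if the channels are independent or the joint states are listed.

More generally, let $\rho$ be any non-decreasing submodular function with $\rho(\emptyset)=0$, so that (12) is a *polymatroid*. Assume $\rho$ is given by an oracle with rational values, and count a bound on their encoding length as part of the input length. Users with $\rho(\{i\})=0$ are deleted.

Call $S$ *tight* if $x(S)=\rho(S)$. We use three standard facts [17][18]:

- Tight sets are closed under union and intersection.
- For $\boldsymbol x,\boldsymbol y\in\Lambda$ there is a $\boldsymbol z\in\Lambda$ with $x_i\le z_i\le\max[x_i,y_i]$ for all $i$ and $z(E)\ge y(E)$.
- The intersection of $\Lambda$ with a rational line segment can be computed in polynomial time.

### A. The Algorithm

Define the *reach* of user $i$ as:

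$$R_i(\boldsymbol x)\triangleq\min_{S\ni i}\,[\rho(S)-x(S\setminus\{i\})]$$

This is its largest feasible throughput with the others held fixed, and it is non-increasing in $\boldsymbol x$. User $i$ is *saturated* if $x_i=R_i(\boldsymbol x)$. The saturated users form the largest tight set.

Count 0 as a breakpoint of each $\psi_i$, and let $N\ge M$ be the total number of breakpoints. The *critical levels* are 0 and the values of each $\psi_i$ at its breakpoints.

The algorithm increases $\boldsymbol x$ and decreases a level $\lambda$. Start with $\boldsymbol x=\boldsymbol 0$ and $\lambda=\max_i\max_{0\le z\le\rho(\{i\})}\psi_i(z)$. While $\lambda>0$ and some user is unsaturated, take one of the following steps:

- (Leap) If an unsaturated user $i$ has a point $z\in(x_i,R_i(\boldsymbol x)]$ with $\psi_i(z)=\lambda$, move $x_i$ to the largest such point.
- (Slide) Otherwise, for each unsaturated user with $\psi_i(x_i)=\lambda$, write the right slope of $\psi_i$ at $x_i$ as $-1/v_i$. Set $v_i=0$ for the other users. Let $\lambda'$ be the largest critical level below $\lambda$. Move along $(\boldsymbol x+s\boldsymbol v,\lambda-s)$ until the first $s$ at which one of these events occurs:
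  1. $s=\lambda-\lambda'$.
  2. A new user becomes saturated.
  3. An unsaturated user $i$ has a strictly increasing piece to the right of $x_i$, with range containing $[\lambda',\lambda]$, whose point $z(s)$ of value $\lambda-s$ satisfies $z(s)\le R_i(\boldsymbol x+s\boldsymbol v)$.

*Lemma 5:* The steps are well defined. Throughout each step, every user that was unsaturated at its start satisfies:

$$\psi_i(x_i)=\lambda\ \text{ or }\ x_i=0,\qquad\text{and}\qquad\psi_i\le\lambda\ \text{ on }[x_i,R_i(\boldsymbol x)] \tag{13}$$

*Proof:* Property (13) holds initially, and a leap preserves it because reaches do not increase. At the start of a slide, $\psi_i<\lambda$ on $(x_i,R_i(\boldsymbol x)]$ for all unsaturated users. So the slopes used are negative, and none of the three events occurs at $s=0$.

During the slide, each moving user stays on one piece. Each unsaturated user that does not move has $x_i=0$ and $\psi_i(0)\le\lambda'$. This gives the first half of (13), and also $\psi_i(x_i+sv_i)\le\lambda-s$.

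Suppose the second half fails at some $s$, with $\psi_i(z)>\lambda-s$. Choose $s'\in(0,s)$ with $\psi_i(z)>\lambda-s'$. Between $x_i+sv_i$ and $z$, the function $\psi_i$ crosses the non-critical level $\lambda-s'$ upward. The crossing lies on a piece of the kind in event 3, and $z(s')<z\le R_i(\boldsymbol x+s'\boldsymbol v)$. The slide would then have stopped by $s'$, a contradiction. □

### B. The Performance Theorem

*Theorem 2:* Suppose $\Lambda$ is a polymatroid given as above, and the utilities are as in Section II-A. Then:

(a) The algorithm takes $O(N)$ steps, runs in polynomial time, and outputs a stationary vector $\boldsymbol x$.

(b) Suppose each $\phi_i$ is sigmoidal and has *elasticity* at most $\kappa$, where $\kappa\ge1$, meaning that $z\psi_i(z)\le\kappa\phi_i(z)$ for all $z\ge0$. Then:

$$\Phi(\boldsymbol x)\ge\frac1\kappa\max_{\boldsymbol y\in\Lambda}\Phi(\boldsymbol y)$$

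(c) Suppose each $\phi_i(z)$ is replaced by $\phi_i(z)+c_iz$ with $c_i>0$. For all $\boldsymbol c$ outside a finite union of hyperplanes, the output is a strict local maximum of the perturbed problem. This includes $c_i=\epsilon^i$ for every $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0>0$ is computable in polynomial time.

*Proof:* (Theorem 2 part (a)) By (13), a leap that does not saturate its user lands on a breakpoint. So there are at most $N+M$ leaps. Every slide ends at a new critical level, saturates a user, or is followed by a leap. Hence there are $O(N)$ steps. Each needs $O(N)$ intersections of a segment with $\Lambda$.

We next bound the encoding lengths. If a slide stops by event 2 or 3, the stopping point on the relevant line makes some constraint $S$ tight, and the left side of that constraint varies along the line. Let $T$ be the set saturated before the slide. Then $S\cup T$ is also tight, so the coordinates in $S\setminus T$ sum to $\rho(S\cup T)-\rho(T)$. Each of them is either 0 or the inverse of one input piece at the current level. This equation determines the level directly from the input data.

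An unsaturated coordinate is a breakpoint or such an inverse. The endpoint of a saturating leap is determined by the same kind of tight set equation. Thus all numbers have polynomial length.

Let $\lambda_i$ be the level at which user $i$ becomes saturated, with $\lambda_i=0$ if it never does. By (13), $\psi_i(x_i)\le\lambda_i$, with equality if $x_i>0$. For every $\nu>0$ the set $T_\nu\triangleq\{i:\lambda_i\ge\nu\}$ is tight. Hence for all $\boldsymbol y\in\Lambda$:

$$\boldsymbol\psi(\boldsymbol x)\cdot\boldsymbol y\le\sum_i\lambda_iy_i=\int_0^\infty y(T_\nu)\,d\nu\le\int_0^\infty x(T_\nu)\,d\nu=\boldsymbol\psi(\boldsymbol x)\cdot\boldsymbol x \tag{14}$$

This is (2). □

*Proof:* (Theorem 2 part (b)) View slides as continuous motions. For $\nu>0$, let $\boldsymbol x^\nu$ be the vector at the first moment when $\lambda\le\nu$, or the output if there is no such moment. By (13), $\psi_i\le\nu$ on $(x_i^\nu,R_i(\boldsymbol x^\nu)]$. Also, $x_i^\nu>0$ implies $\psi_i(x_i^\nu)\ge\nu$.

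Fix $\boldsymbol y\in\Lambda$. Take $\boldsymbol z\in\Lambda$ with $x_i^\nu\le z_i\le\max[x_i^\nu,y_i]$ and $z(E)\ge y(E)$. The interval $(x_i^\nu,z_i]$ is contained in $[0,y_i]$, and $\psi_i\le\nu$ on it. Writing $|\cdot|$ for length:

$$\sum_i\big|\{s\in[0,y_i]:\psi_i(s)>\nu\}\big|\le\sum_i(y_i-z_i+x_i^\nu)\le x^\nu(E)$$

Integrate over $\nu$. Since $x_i^\nu>s$ implies $\nu\le\max_{[s,x_i]}\psi_i$, we obtain:

$$\Phi(\boldsymbol y)\le\sum_i\int_0^\infty x_i^\nu\,d\nu\le\sum_i\int_0^{x_i}\max_{[s,x_i]}\psi_i\ ds$$

Let $m_i$ be the smaller of $x_i$ and the turning point of $\psi_i$. The last integral for user $i$ equals $m_i\psi_i(m_i)+\phi_i(x_i)-\phi_i(m_i)$, which is at most $\kappa\phi_i(x_i)$. □

*Proof:* (Theorem 2 part (c)) In this proof $\psi_i$ and $\Phi$ include the perturbation. Let $\mathcal D$ consist of all breakpoints, together with all numbers $\rho(S)-\rho(S')-z$ in which $z$ is a breakpoint. Call a non-empty set $K$ of users *balanced at $\nu$* if there are $z_i\ge0$ with $\psi_i(z_i)=\nu$ for $i\in K$ and $\sum_{i\in K}z_i\in\mathcal D$. We use the condition:

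$$\text{No two disjoint sets are balanced at the same level.} \tag{15}$$

*The condition is generic.* Fix a balanced set $K$, the pieces that contain the $z_i$, and the element of $\mathcal D$. If one of these pieces is constant, use its equation $\psi_i(z_i)=\nu$. Otherwise solve for the $z_i$ and sum them. Either way we get a relation $\sum_{i\in K}\alpha_i(\nu-c_i)=D$ with $\boldsymbol\alpha\ne\boldsymbol 0$, where $\boldsymbol\alpha$ and $D$ do not depend on $\boldsymbol c$.

Take two such relations on disjoint sets. Either one of them does not involve $\nu$, or $\nu$ can be eliminated between them. In both cases $\boldsymbol c$ satisfies a non-trivial affine equation. There are finitely many of these equations, and their coefficients have polynomial length. Substituting $c_i=\epsilon^i$ gives non-zero polynomials in $\epsilon$, so Cauchy's root bound supplies $\epsilon_0$.

*Structure of the output.* Assume (15). Marginal utilities are positive, so by (13) every user is saturated at a positive level. Fix such a level $\nu$, and let $K=\{i:\lambda_i=\nu,\ x_i>0\}$. This set is non-empty, because a step that creates a tight set moves one of its members. It is balanced at $\nu$, because $T_\nu$ and $T'\triangleq\{i:\lambda_i>\nu\}$ are tight. Condition (15) has three consequences:

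(i) A user with $\lambda_i=\nu$ and $x_i=0$ has $\psi_i(0)<\nu$. Otherwise both $\{i\}$ and $K$ are balanced.

(ii) No tight set $S$ splits $K$. Otherwise $(S\cap T_\nu)\cup T'$ is tight, and both $K\cap S$ and $K\setminus S$ are balanced. In particular, all of $K$ is saturated in a single step.

(iii) If $|K|\ge2$, no $x_i$ with $i\in K$ is a breakpoint. Otherwise both $\{i\}$ and $K\setminus\{i\}$ are balanced.

We claim that every non-zero $\boldsymbol d\in\mathbb R^K$ with $d(K)=0$ satisfies:

$$\sum_{i\in K}\psi_i'(x_i)d_i^2<0 \tag{16}$$

We may assume $|K|\ge2$. By (ii) and (iii), at most one member $j$ of $K$ reached its final position by a leap. The others arrived in the slide that ended at level $\nu$, and have slopes $-1/v_i<0$. So (16) is clear unless $j$ exists and $\psi_j'(x_j)>0$.

In that case let $W=\sum_{i\in K\setminus\{j\}}v_i$. For small $s>0$, lower each $x_i$ with $i\in K\setminus\{j\}$ by $sv_i$, and raise $x_j$ by $sW$. By (ii), the result is in $\Lambda$. It dominates the vector that the algorithm held at level $\nu+s$. So $x_j+sW$ was then within reach of user $j$, and (13) gives $\psi_j'(x_j)W\le1$.

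If equality held, this motion would keep all marginal utilities in $K$ equal and keep $x(K)$ fixed. Continuing it until some coordinate meets a breakpoint would contradict (15), as in (iii). Hence $\psi_j'(x_j)W<1$. The Cauchy-Schwarz inequality gives $d_j^2\le W\sum_{i\in K\setminus\{j\}}d_i^2/v_i$, and (16) follows.

*Strict local maximality.* For small feasible displacements $\boldsymbol d$ we have:

$$\Phi(\boldsymbol x+\boldsymbol d)-\Phi(\boldsymbol x)=\boldsymbol\psi(\boldsymbol x)\cdot\boldsymbol d+Q(\boldsymbol d)$$

where $Q$ is continuous and positively homogeneous of degree 2. Suppose a sequence in $\Lambda\setminus\{\boldsymbol x\}$ tends to $\boldsymbol x$ with utility at least $\Phi(\boldsymbol x)$. Let $\boldsymbol d$ be a limit point of its unit directions from $\boldsymbol x$. By stationarity, $\boldsymbol\psi(\boldsymbol x)\cdot\boldsymbol d=0$ and $Q(\boldsymbol d)\ge0$.

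Since $\Lambda$ is a polytope, $\boldsymbol x+s\boldsymbol d\in\Lambda$ for small $s>0$, and this vector gives equality throughout (14). By (i), $d_i=0$ whenever $x_i=0$. Also $d(T_\nu)=0$ for all $\nu>0$, so $d(K)=0$ for each of the sets $K$. Then (16) gives $Q(\boldsymbol d)<0$, a contradiction. □

*Remark 2:* For $\kappa=2$, no polynomial time algorithm improves the factor in part (b) unless P = NP, even if stationarity is not required. Given a set system, assign each element to a set that contains it. By [14, Theorem 3], maximizing the sum of squared part sizes is NP-hard to approximate within any constant factor below 2. Take the sets as users, take the elements as equally likely ON/OFF states, and let $\phi_i(z)=z^2$. This is the same problem up to scaling, because a convex objective is maximized by a deterministic assignment.

*Remark 3:* For an ON/OFF downlink with known distribution, the output $\boldsymbol x$ can be reached by a dynamic policy without a convergence assumption. Apply the dual algorithm of [1, Theorem 5], with parameter $V$, to the convex cost $\|\cdot-\boldsymbol x\|_1$ on $[0,1]^M$. That theorem gives $\|\overline{\boldsymbol x}(t)-\boldsymbol x\|_1=O(M/V+M^{3/2}/\sqrt t)$. Thus ON/OFF channels admit the polynomial convergence time that Corollary 1 conditionally excludes for multi-rate channels.

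## V. Conclusions

Replacing the global optimum by a local one does not in general make non-concave scheduling tractable. Approaching a stationary throughput vector is CLS-hard in a one-hop downlink with separable utilities and known i.i.d. channels. For ON/OFF channels and other polymatroid regions, with piecewise quadratic utilities, one monotone pass finds a stationary point. That point is generically a strict local maximum, and for sigmoidal utilities it is within the elasticity factor of the global optimum. Our hard instances need a growing number of rate values. The complexity for a fixed set of two or more positive rates remains open.
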